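# THE SPEED LIMIT OF VALUE TARGET LOWER BOUNDING IN DETERMINISTIC TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much value target lower bounding can accelerate value learning on each deterministic tabular task with nonnegative rewards, zero initial values and a fixed Markov behavior policy. With unlimited data, the number of sweeps is governed by one quantity, which measures how much luck and how many corrections the behavior policy needs to reach a near-optimal return. Our lower and upper bounds agree up to a factor of six, a factor of four in the accuracy, and an additive logarithm of the accuracy. The lower bound holds for every valid lower bound function computed from the actions, rewards and values along one trajectory. Suppose further that the lookahead covers whole episodes, returns are 0 or 1, every action has probability at least $\mu_{\min}$, and the behavior policy succeeds with probability $p$. Then at fixed accuracy the number of sweeps lies, to leading order, between $\ln(1/p)/(1+\ln(1/\mu_{\min}))$ and $\ln(1/p)$, and neither end can be improved by a constant factor. In acyclic tasks, maximizing over a finite replay buffer gains at most a further logarithmic factor. Variants that bootstrap at only a few fixed depths can be exponentially slower.

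## 1 INTRODUCTION

Temporal difference learning moves reward information backward by one step per sweep, so a reward that is $L$ steps away takes $L$ sweeps to arrive. *Faster Reinforcement Learning with Value Target Lower Bounding* (henceforth VTLB) shortens this wait by raising the Bellman target to a return observed along a training trajectory. It proves that any lower bound below the maximum achievable value preserves convergence at rate $\gamma$. It also gives a chain on which one perfect trajectory reduces $L$ sweeps to one.

These two facts leave a wide gap. The theorem promises no gain, and the example needs a behavior policy that never errs. For an imperfect behavior policy, it is not clear how much is gained, or whether a better lower bound function would gain more.

This work closes the gap for deterministic tasks, which is where sampled returns are valid lower bounds (VTLB, Appendix A.7). Roughly, each sweep multiplies the behavior policy's chance of success by a constant factor. This holds on every task, as both an upper and a lower bound, once corrections of rare actions are priced in. The horizon plays no separate role when the lookahead is long enough. We prove this for unlimited data (Section 2), show that other functions of one trajectory cannot do better (Section 3), and then treat finite replay buffers (Section 4).

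## 2 THEORETICAL RESULTS FOR THE TABULAR CASE

### 2.1 BACKGROUND

A *task* is a finite deterministic MDP with nonnegative rewards, at least two actions and a start state $s_0$. Either $\gamma\in(0,1)$, or $\gamma=1$ and episodes have bounded length. Terminal states are absorbing and pay nothing. We write $V:=v^*(s_0)$. Data come from a fixed behavior policy $\mu(a|s)$.

A *window* from $(s,a)$ takes action $a$ and then follows $\mu$, for $n$ steps in total. Its bootstrapped returns are

$$G_i^v:=r_1+\gamma r_2+\dots+\gamma^{i-1}r_i+\gamma^i v(s_i),\qquad 1\le i\le n.$$

The strongest variant in VTLB, lb-b-$n$step, regresses the action value onto $\max_iG_i^v$ with a squared loss. With a table, unlimited data and greedy bootstrapping, one such regression is the *sweep*

$$q_{k+1}(s,a)=\mathbb E\Big[\max_{1\le i\le n}G_i^{v_k}\Big],\qquad v_{k+1}(s)=\max_aq_{k+1}(s,a),\qquad v_0=0.\tag{1}$$

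For $0<\epsilon<V/2$, let $T(\epsilon)$ be the first $k$ with $v_k(s_0)\ge V-\epsilon$.

### 2.2 SPEED OF VALUE TARGET LOWER BOUNDING

**Definition 2.1.** A *guide* is a deterministic strategy that builds a path in pieces of between 1 and $n$ steps. It chooses the first action of each piece and lets $\mu$ choose the others. It decides when to end a piece without seeing the next action of $\mu$. Every piece after the first counts as a *correction*.

**Definition 2.2.** Fix a level $u>0$ and a price $\eta\in[0,1)$. Let $J$ be the number of corrections made before the discounted reward collected from $s_0$ reaches $u$, with $J=\infty$ if it never does. The *difficulty* of $u$ is

$$D_\eta(u):=-\ln\ \sup_{\text{guides}}\mathbb E\big[\eta^{J}\big],\qquad\text{where }0^0=1,\ \eta^\infty=0.\tag{2}$$

A guide can succeed by luck, at a cost of the negative log probability, or by corrections, at a cost of $\ln(1/\eta)$ each. The difficulty is the cost of the best combination. It does not refer to any learning algorithm.

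The next theorem bounds the whole learning curve from both sides in terms of this number.

**Theorem 2.3.** *Take any task, behavior policy and window length. Let $0<u\le V$, $k\ge1$ and $D=D_\eta(u)$. Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $[0,1]$, and $\xi_1,\xi_2,\dots$ independent and uniform on $[\eta,1]$. Then the iterates (1) satisfy*

$$v_k(s_0)\le u+(V-u)\,\Pr\big(\eta^{k-1}\zeta_1\cdots\zeta_k\le e^{-D}\big)\qquad\text{for }0<\eta<1,\tag{3}$$

$$v_k(s_0)\ge u\,\Pr\big(\xi_1\cdots\xi_k<e^{-D}\big)\qquad\text{for }0\le\eta<1.\tag{4}$$

Fixing the price gives bounds with absolute constants.

**Corollary 2.4.** *With $\eta=e^{-2}$, for every task, behavior policy, window length and $0<\epsilon<V/2$,*

$$\tfrac13D_\eta(V-2\epsilon)\ \le\ T(\epsilon)\ \le\ \Big\lceil 2D_\eta(V-\epsilon/2)+2\ln(2V/\epsilon)\Big\rceil .$$

The difficulty can often be replaced by a simpler quantity. Let $p(u)$ be the probability that an episode of $\mu$ from $s_0$ has return at least $u$, and let $I(u):=\ln(1/p(u))$.

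**Corollary 2.5.**

*(a) If $\mu(a|s)\ge\mu_{\min}>0$ for all $s,a$, then for every window length,*

$$T(\epsilon)\ge\frac{I(V-2\epsilon)}{1+\ln(1/\mu_{\min})}.$$

*(b) If every episode ends within $n$ steps and $p(u)>0$, then*

$$v_k(s_0)\ge u\,\Pr\big(\mathrm{Poisson}(I(u))\le k-1\big).$$

The proofs are in Appendix A.1. Three points deserve comment.

First, these bounds hold task by task. Suppose returns are 0 or 1, episodes last at most $L\le n$ steps, and $\mu_{\min}$ and $\epsilon$ are fixed. Then $T(\epsilon)=o(L)$ if and only if $\mu$ already succeeds with probability $e^{-o(L)}$.

Second, the maximum in (1) chooses where to bootstrap with hindsight, while a guide has none. The proof shows that hindsight is worth at most an exponential random variable per sweep on the logarithmic scale. It also shows that determinism forces a comparable gain in every sweep.

Third, the results concern values, as does the theorem of VTLB. A greedy policy may become optimal earlier, but not in general. In an acyclic task, add an action at $s_0$ that ends the episode with reward $V-\epsilon$. The greedy policy takes this action at every sweep from 1 to $T(\epsilon)-1$.

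## 3 OTHER LOWER BOUND FUNCTIONS

### 3.1 ANY VALID FUNCTION OF ONE WINDOW

A *rule* $f$ maps the actions and rewards of a window, together with the action values and behavior probabilities at its states, to a number. It does not see state identities. We call $f$ *valid* if it meets the condition of VTLB in every task, for every window and every nonnegative $q$ that vanishes at terminal states. That condition says that $f$ is at most the maximum achievable value: the supremum of bootstrapped returns over all action sequences that start with the window's first action.

**Lemma 3.1.** *Every valid rule satisfies $f\le\max_{1\le i\le n}G_i^v$, where $v(s)=\max_aq(s,a)$.*

One could also replace the mean in (1) by a more optimistic statistic. For $X\ge0$ and $\kappa\ge1$, define

$$R_\kappa(X):=\int_0^\infty\min\{1,\kappa\Pr(X>t)\}\,dt.$$

Then $R_1$ is the mean, and $R_\kappa$ dominates every weighted mean whose normalized weights are at most $\kappa$. In particular it dominates the $\tau$-expectile, with $\kappa=\tau/(1-\tau)$ for $1/2\le\tau<1$. By a union bound it also dominates the expected best of $\kappa$ independent samples.

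**Theorem 3.2.** *Consider any method with $v_0=0$, $v_k=\max_aq_k$ and $0\le q_{k+1}(s,a)\le R_\kappa(\max_iG_i^{v_k})$. For every task, $0<\eta<1$ and $0<\epsilon<V/2$, reaching $v_k(s_0)\ge V-\epsilon$ requires*

$$k\ \ge\ \frac{D_\eta(V-2\epsilon)}{1+\ln(\kappa/\eta)}.$$

*If all actions have probability at least $\mu_{\min}>0$, it also requires $k\ge I(V-2\epsilon)/(1+\ln(\kappa/\mu_{\min}))$.*

By Lemma 3.1, this covers every valid rule, even one that changes between sweeps.

### 3.2 BOOTSTRAPPING AT FIXED DEPTHS

VTLB has two cheaper variants. lb-DR uses the one-step target and the episodic return, and lb-b-$n$step-only bootstraps at depths 1 and $n$. Neither attains Corollary 2.5(b).

**Proposition 3.3.** *Let the target be the maximum of the episodic return and of $G_i^v$ over a fixed set of $b\ge1$ depths. For all integers $L\ge2m\ge2$ there is a two-action task with horizon $L$, returns in $\{0,1\}$ and uniform behavior, for which $p(1)=2^{-m}$ and*

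$$v_k(s_0)\le k\,2^{-m}\qquad\text{whenever }k^b<\lfloor L/m\rfloor .$$

Take $m=\lceil\log_2(4L)\rceil$. To reach value $1/2$, lb-DR then needs $\Omega(L/\log L)$ sweeps. For every choice of $n$, lb-b-$n$step-only needs $\Omega(\sqrt{L/\log L})$ sweeps on some such task. On the same tasks, (1) with $n=L$ needs $O(\log L)$.

## 4 FINITE REPLAY BUFFERS

### 4.1 BACKGROUND

In this section the task is acyclic apart from its terminal states, and episodes last at most $L$ steps. Any time-limited task has this form once the time step is part of the state. The buffer holds independent episodes of $\mu$, started at arbitrary fixed states.

We give the learner the best use of its stored returns. Starting from $\hat v_0=0$, let $\hat v_{k+1}(s)$ be the largest bootstrapped return under $\hat v_k$ of any stored segment that starts at $s$, or zero if there is none. Segments may have any positive length. Let $\hat T$ be the first $k$ with $\hat v_k(s_0)\ge u$.

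### 4.2 SPEED WITH A FINITE BUFFER

Let $\mathcal E_M$ be the event that no nonterminal state is visited more than $M$ times. Let $\mathcal C_K$ be the event that every nonterminal pair with $\mu(a|s)>0$ is stored at least $K$ times.

**Theorem 4.1.** *In the setting of Section 4.1, let $I=I(u)\in(0,\infty)$.*

*(a) For $M\ge1$ and $0<\alpha<1/2$,*

$$\Pr\left(\mathcal E_M\ \text{ and }\ \hat T\le\frac{(1-2\alpha)\,I}{\ln(1+ML/(\alpha I))}\right)\le e^{-\alpha I}.$$

*(b) For $K\ge2$,*

$$\mathbb E\big[\hat T\,\mathbf 1_{\mathcal C_K}\big]\le C_K\,(1+I/\ln K),$$

*where $C_K$ is finite, depends only on $K$, and tends to 1 as $K\to\infty$.*

So stitching a well-covered buffer does gain a factor $\ln K$, and it can gain no more than a logarithm of $ML/I$. The two bounds have the same leading constant when $ML/I=K^{1+o(1)}$ and both $K$ and $I/\ln K$ tend to infinity.

## 5 ILLUSTRATIVE EXAMPLES

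**A chain with an imperfect demonstrator.** Take a chain of $L$ steps with reward 1 at the end, $\gamma=1$ and $n=L$. At each state $\mu$ advances with probability $1-\beta$. Otherwise it takes an action that ends the episode without reward. Then

$$v_k(s_0)=\Pr\big(\mathrm{Binomial}(L-1,\beta)\le k-1\big).\tag{5}$$

To see this, use induction on $k$, simultaneously for all chain lengths. The formula increases toward the end of the chain, so a window is best cut just before its first mistake. Conditioning on the position of that mistake gives the formula for $k+1$.

With $\beta=I/L$ and $L\to\infty$, (5) converges to the Poisson bound of Corollary 2.5(b). With uniform behavior over $A$ actions, it gives $T(\epsilon)\sim(1-1/A)L$ at fixed $\epsilon$, while Corollary 2.5(a) gives $L\ln A/(1+\ln A)$. The ratio tends to 1 as $A$ grows. Thus neither part of the corollary can be improved by a constant factor.

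**Navigation.** Let the states be the vertices of any connected $A$-regular undirected graph, and let $\mu$ be the random walk. A terminal goal at distance $d\ge2$ pays 1, and $\gamma=1-1/d$. A return of at least $0.4V$ requires reaching the goal within $2d$ steps, since $\gamma^d\le1/e$.

On a regular graph, the walk is at a given vertex at distance $d$ at time $t$ with probability at most $2e^{-d^2/(2t)}$ (Carne, 1985; Varopoulos, 1985). Hence $p(0.4V)\le4de^{-d/4}$, and

$$T(0.3V)\ge\frac{d/4-\ln(4d)}{1+\ln A}.$$

Plain value iteration needs $d$ sweeps. On every such graph of bounded degree, no valid rule with mean regression gains more than a constant factor from random walk data.

**A large buffer.** Take a line of $L$ steps with $\gamma=1$ and uniform behavior, where both actions advance and exactly one pays 1. Store $N$ episodes from the start, with $L\le N\le2^{o(L)}$, and let $u=L$. Then $I=L\ln2$, the event $\mathcal E_N$ always holds, and $\mathcal C_{\lfloor N/3\rfloor}$ holds with probability tending to 1. Theorem 4.1 gives $\hat T=(1+o(1))L/\log_2N$ in probability. Doubling the speedup requires squaring the buffer size.

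## 6 RELATED WORKS

He et al. (2017) and Abraham et al. (2026) impose multi-step lower bounds through penalties. Fujita et al. (2020) and VTLB put them in the target. The closest speed analysis we know is that of Wang et al. (2021), continued by Wang et al. (2024). The former prove contraction at rate $\gamma^{n+1}$ from an underestimate, provided that from each state some behavior policy acts optimally for $n$ steps. Their tabular algorithm maximizes over stored trajectories, as in Section 4. Our bounds need no optimal segments, and they hold from both sides on each task.

Ghanem & Ghogho (2026) fit expectiles of $n$-step returns and prove a $\gamma^n$ contraction to a possibly biased fixed point. Theorem 3.2 limits how quickly this operator can approach the optimal value from zero. Xu et al. (2026) test a gated multi-step target on a corrupted combination lock, which resembles our chain.

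Laidlaw et al. (2023) also relate the hardness of deterministic tasks to the random policy. Their effective horizon is based on one-step backups applied to that policy's action values, and it bounds sample complexity. We count multi-step sweeps.

Several of our tools come from other fields. The law $1+\mathrm{Poisson}(\ln(1/p))$ governs pure adaptive search (Zabinsky & Smith, 1992) and last-particle splitting (Guyader et al., 2011). Those methods assume sampling conditioned on improvement, whereas Corollary 2.5(b) obtains the same law as a bound from unconditioned trajectories. Lemma A.1(a) is Ville's maximal inequality for an optimal stopping value. Lemma A.1(b) adapts the idea behind reverse maximal inequalities (Gundy, 1969), with the maximum over actions replacing a regularity assumption. The proof of Theorem 4.1(b) is a splitting argument in the spirit of Aldous & Vazirani (1994).

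## 7 CONCLUSIONS

In deterministic tabular tasks with nonnegative rewards, zero initial values and fixed Markov behavior, the speed of lb-b-$n$step is set by the difficulty (2). No valid function of one window improves on it. In acyclic tasks, maximizing over a buffer gains only a logarithmic factor beyond $\ln(1/p)$ sweeps.

### 7.1 FUTURE WORK

Our bounds do not cover behavior policies that improve during training, replay that mixes several policies across episodes, or planning over a model. These are the natural places to look for larger gains. For buffers with $ML/I$ much larger than $K$, a logarithmic gap remains in Theorem 4.1.

## A APPENDIX

### A.1 PROOFS FOR UNLIMITED DATA

Fix $u$ and $\eta$. A *history* $x$ is a finite path from $s_0$, with length $|x|$, last state $s(x)$ and discounted reward $g(x)\le V$. We write $xa$ for its extension by action $a$. Call $x$ *successful* if $g(x)\ge u$. Extensions of successful histories are successful.

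For unsuccessful $x$, let $U(x)\in[0,1]$ be the supremum in (2) for guides that begin their first piece at $x$, and put $W(x)=\eta U(x)$. For successful $x$, put $U(x)=\infty$ and $W(x)=1$. At the empty history, $U=e^{-D}$. Define

$$S_0=W,\qquad S_j(x)=\max\Big\{W(x),\ \sum_a\mu(a|s(x))\,S_{j-1}(xa)\Big\}.$$

Thus $S_j(x)$ is the best expected value of $W$ from stopping within $j$ steps of $\mu$, and it is nondecreasing in $j$. A guide that ends a piece at an unsuccessful history $y$ pays $\eta$ and then faces the problem $U(y)$. Conditioning on the first piece therefore gives

$$U(x)=\max_aS_{n-1}(xa)\qquad\text{for unsuccessful }x.\tag{6}$$

Let $x_0=x,\ x_1=xa,\ x_2,\dots,x_n$ be the histories along a window. Put $F_k(x)=g(x)+\gamma^{|x|}v_k(s(x))$. Then $F_0=g$, and (1) becomes

$$F_{k+1}(x)=\max_a\ \mathbb E\max_{1\le i\le n}F_k(x_i).\tag{7}$$

We first bound the progress made within one window.

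**Lemma A.1.** *Let $\zeta$ be uniform on $[0,1]$ and $\xi$ uniform on $[\eta,1]$.*

*(a) If $\eta>0$, then for every $x$ and $a$, $\max_{1\le i\le n}W(x_i)$ is stochastically at most $W(x)/(\eta\zeta)$.*

*(b) If $x$ is unsuccessful and $a$ attains (6), then $\max_{1\le i\le n}U(x_i)$ is stochastically at least $U(x)/\xi$.*

*Proof.* (a) Let $y>0$. Stop at the first $i\ge1$ with $W(x_i)\ge y$, or at $n$ if there is none. This gives

$$y\Pr\big(\max_iW(x_i)\ge y\big)\le S_{n-1}(xa)\le W(x)/\eta.$$

The last step is (6) if $x$ is unsuccessful, and follows from $S_{n-1}\le1$ otherwise. The resulting tail bound is the claim.

(b) Put $Z_i=S_{n-i}(x_i)$, so that $Z_1=U(x)$. By (6) and the monotonicity of $S_j$,

$$Z_i\le U(x_{i-1})\qquad\text{for }1\le i\le n.\tag{8}$$

Determinism is used here: whichever action $\mu$ takes at $x_{i-1}$, a guide can choose that action and reach the same $x_i$.

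We have $U(x_1)\ge U(x)$. This is clear if $x_1$ is successful. Otherwise $Z_1$ is the maximum of $\eta U(x_1)$ and, when $n\ge2$, of $\mathbb EZ_2$. Both are at most $U(x_1)$, the latter by (8).

Now let $y>U(x)$. Let $\sigma\le n$ be the first $i\ge1$ with $Z_i=W(x_i)$. Then $Z_{i\wedge\sigma}$ is a martingale. Let $\rho$ be the first $i\ge1$ with $U(x_i)\ge y$, or $\infty$ if there is none.

- If $\rho\le\sigma$, then $Z_\rho\le U(x_{\rho-1})<y$ by (8).
- If $\sigma<\rho$, then $x_\sigma$ is unsuccessful and $Z_\sigma=\eta U(x_\sigma)\le\eta y$.

Optional stopping at $\rho\wedge\sigma$ gives $U(x)\le\eta y+(1-\eta)y\Pr(\rho\le\sigma)$. Hence

$$\Pr\big(\max_iU(x_i)\ge y\big)\ \ge\ \max\Big\{0,\frac{U(x)/y-\eta}{1-\eta}\Big\}\ =\ \Pr\big(U(x)/\xi\ge y\big).$$

For $y\le U(x)$ the left side equals 1. $\square$

*Proof of (3).* We prove a stronger bound, valid for every method in Theorem 3.2. The functional $R_\kappa$ is monotone in the stochastic order and commutes with nonnegative shifts and scalings. So these methods satisfy (7) with "$\le$" and with $R_\kappa$ in place of $\mathbb E$. Also $R_\kappa(\varphi(\zeta))=\mathbb E\varphi(\zeta/\kappa)$ for every nonincreasing $\varphi\ge0$, as one sees by comparing tails.

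Define the nondecreasing functions

$$\psi_k(w)=\Pr\big((\eta/\kappa)^k\zeta_1\cdots\zeta_k\le w\big),\qquad \psi_0(w)=\mathbf 1\{w\ge1\}.$$

We claim that $F_k(x)\le u+(V-u)\psi_k(W(x))$ for all $x$. For $k=0$, either $g(x)<u$, or $W(x)=1$ and $g(x)\le V$. For the induction step, Lemma A.1(a) gives, for every first action,

$$R_\kappa\Big(\psi_k\big(\max_iW(x_i)\big)\Big)\le\mathbb E\,\psi_k\Big(\frac{\kappa W(x)}{\eta\zeta}\Big)=\psi_{k+1}(W(x)).$$

This proves the claim. At the empty history it reads

$$v_k(s_0)\le u+(V-u)\,\psi_k(\eta e^{-D}),\tag{9}$$

which is (3) when $\kappa=1$. $\square$

*Proof of (4).* Define $\phi_k(w)=\Pr(\xi_1\cdots\xi_k<w)$, with $\phi_0(w)=\mathbf 1\{w>1\}$. We claim that $F_k(x)\ge u\,\phi_k(U(x))$.

If $x$ is successful, then $F_k(x)\ge g(x)\ge u$. If $x$ is unsuccessful and $k=0$, the right side is zero. For the induction step at an unsuccessful $x$, use the action of Lemma A.1(b) in (7):

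$$F_{k+1}(x)\ge u\,\mathbb E\,\phi_k\big(\max_iU(x_i)\big)\ge u\,\mathbb E\,\phi_k\big(U(x)/\xi\big)=u\,\phi_{k+1}(U(x)).$$

The empty history gives (4). $\square$

*Proof of Theorem 3.2.* Take $u=V-2\epsilon$. If $v_k(s_0)\ge V-\epsilon$, then $k\ge1$ and (9) forces $\psi_k(\eta e^{-D})\ge1/2$. The variable $-\ln(\zeta_1\cdots\zeta_k)$ has the Gamma$(k,1)$ distribution, whose median is below $k$ (Chen & Rubin, 1986). Therefore

$$D+\ln(1/\eta)\le k\,\big(1+\ln(\kappa/\eta)\big).\tag{10}$$

This gives the first claim.

For the second, take $\eta=\mu_{\min}$. Consider a guide and a path $\omega$ that first succeeds at its last step. If the guide can produce $\omega$, it does so with a fixed number $J$ of corrections. The probability of this is the product of $\mu(a_t|s_t)$ over all but $J+1$ steps of $\omega$. Multiplying by $\eta^{J+1}$ gives at most $\mu(\omega)$, the probability of $\omega$ under $\mu$. Summing over $\omega$ gives $\eta e^{-D}\le p(u)$. So the left side of (10) is at least $I(u)$. $\square$

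*Proof of Corollary 2.4.* The lower bound is Theorem 3.2 with $\kappa=1$. For the upper bound take $u=V-\epsilon/2$. By Markov's inequality,

$$\Pr(\xi_1\cdots\xi_k\ge e^{-D})\le e^D\Big(\frac{1+e^{-2}}2\Big)^k\le e^{D-k/2}.$$

At the stated $k$ this is at most $\epsilon/(2V)$, and (4) gives $v_k(s_0)\ge V-\epsilon$. $\square$

*Proof of Corollary 2.5.* Part (a) is Theorem 3.2 with $\kappa=1$. For (b), a guide that picks the best first action and never corrects shows that $D_0(u)\le I(u)$. With $\eta=0$, the $-\ln\xi_j$ are independent unit exponentials. Their sum over $j\le k$ exceeds $I(u)$ with probability $\Pr(\mathrm{Poisson}(I(u))\le k-1)$. Apply (4). $\square$

*Proof of Lemma 3.1.* Given a window, build a task with $n+1$ distinct nonterminal states on a line. Copy the window's actions, rewards, action values and behavior probabilities onto it. Let every other action, including every action at the last state, end the episode with reward zero.

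The rule sees the same input in this task. A bootstrapped return that starts with the given action is either some $G_i^v$ or just the reward part of some $G_i^v$. Since $v\ge0$, the maximum achievable value is $\max_iG_i^v$, and validity gives the claim. $\square$

*Proof of Proposition 3.3.* Use states $0,\dots,L$ with $\gamma=1$ and reward 1 on reaching the terminal state $L$. Both actions advance, except in a block of $m$ consecutive states where one action ends the episode without reward. Then $p(1)=2^{-m}$.

Let $k_*$ be the largest integer with $k_*^b<\lfloor L/m\rfloor$. There are at most $k_*^b$ sums of at most $k_*-1$ allowed depths, counting repetitions and the empty sum. Among $\lfloor L/m\rfloor$ disjoint blocks in $\{0,\dots,L-1\}$, choose one that contains no such sum.

We show by induction on $j\le k_*$ that $v_j(t)\le j2^{-m}$ for every state $t$ before the block that is a sum of at most $k_*-j$ depths. This is clear for $j=0$. For $j\ge1$, an episode from $t$ passes the block with probability $2^{-m}$, and its target is then at most 1.

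Otherwise its episodic return is zero, and each bootstrapped return is zero or equals $v_{j-1}(t+i)$ with $t+i$ not beyond the block. For $j=1$ this value is zero. For $j\ge2$, the state $t+i$ is a sum of at most $k_*-j+1\le k_*-1$ depths. It therefore lies before the block, and its value is at most $(j-1)2^{-m}$. Adding the two cases completes the induction. Take $t=0$. $\square$

### A.2 PROOFS FOR FINITE BUFFERS

By induction, $\hat v_k(s_0)$ is the largest reward of a path from $s_0$ made of at most $k$ stored segments.

Generate the buffer as follows. For every episode $e$ and nonterminal state $s$, independently draw an action $a_e(s)\sim\mu(\cdot|s)$, which $e$ takes if it visits $s$. *Process* the states in topological order, revealing all $a_e(s)$ when $s$ is processed. The episodes that visit $s$ are known before $s$ is processed.

*Proof of Theorem 4.1(a).* On $\mathcal E_M\cap\{\hat T\le k\}$ there is a witness made of three parts:

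1. a path $\omega$ that first succeeds at its last step;
2. a set of $j\le k$ times at which its segments begin;
3. for each such time, a rank in $\{1,\dots,M\}$ that identifies the episode used among those visiting the current state.

Fix a candidate witness. For each step $(s_t,a_t)$ of $\omega$, the episode responsible for it is determined before $s_t$ is processed. That episode takes $a_t$ with conditional probability $\mu(a_t|s_t)$. So the candidate is a witness with probability at most $\mu(\omega)$.

These probabilities $\mu(\omega)$ sum to $p(u)=e^{-I}$. Hence for $0<\theta\le1$,

$$\Pr(\mathcal E_M,\ \hat T\le k)\le e^{-I}\sum_{j\le k}\binom LjM^j\le e^{-I}\theta^{-k}(1+\theta M)^L\le\exp\big(-I+k\ln(1/\theta)+\theta ML\big).$$

Choose $\theta=\alpha I/(\alpha I+ML)$. Then $\theta ML\le\alpha I$, and the stated $k$ gives $k\ln(1/\theta)=(1-2\alpha)I$. $\square$

*Proof of Theorem 4.1(b).* Let $h(x)$ be the probability that $\mu$ succeeds when continuing from history $x$. Let $\bar h(x)$ be the maximum of $h(xa)$ over actions with $\mu(a|s(x))>0$. Then $h$ is a martingale under $\mu$, and $\bar h\ge h$.

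Fix $\lambda\in[2,K]$. We build a successful path in phases, one segment per phase, using only states already processed.

A phase starts at an unsuccessful history $x$ with $h_0:=\bar h(x)>0$, just after $s(x)$ has been processed. The first phase starts at the empty history. Choose $a$ with $h(xa)=h_0$, and take the first $K$ episodes that play $a$ at $s(x)$. If there are too few, add independent auxiliary rollouts; this never happens on $\mathcal C_K$. Given everything revealed, these episodes extend $xa$ by $K$ independent rollouts of $\mu$.

Follow each rollout, starting at $xa$, until its history $y$ meets one of two conditions:

- it *wins* if $y$ is successful or $\bar h(y)\ge\lambda h_0$;
- otherwise it *drops out* if $h(y)<h_0/2$.

One of these occurs by the end of the episode. At that time $h(y)\le\lambda h_0$, because either $y=xa$ or the preceding history had $\bar h<\lambda h_0$. By optional stopping, the probability $w$ of winning satisfies $h_0\le w\lambda h_0+(1-w)h_0/2$, so $w\ge1/(2\lambda-1)$. All $K$ rollouts therefore drop out with conditional probability at most

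$$\pi:=\Big(1-\frac1{2\lambda-1}\Big)^K.$$

Process states until some rollout wins or all have dropped out.

- If one wins at $y$, append its segment up to $y$. Stop if $y$ is successful. Otherwise process the states up to and including $s(y)$, and start the next phase at $y$.
- If all drop out, take one of the last to do so, and let $y$ be its history just before its final move. Then $y$ extends $xa$, $\bar h(y)\ge h_0/2$, and $s(y)$ is the state just processed. Append the segment up to $y$ and start the next phase there.

In both cases the next phase uses only unrevealed actions. Each phase lengthens the path, and a new phase always has $h_0>0$. So the construction succeeds after some number $\nu\le L$ of phases, and $\hat T\le\nu$ on $\mathcal C_K$.

Let $X_j=\ln\lambda$ if phase $j$ has a winner, and $X_j=-\ln2$ otherwise. For $j<\nu$, the value $\ln h_0$ changes by at least $X_j$ from phase $j$ to the next. It starts at $-I$ or above and never exceeds 0. Hence $\sum_{j\le\nu}X_j\le I+\ln\lambda$. Each $X_j$ has conditional mean at least

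$$\delta(\lambda):=(1-\pi)\ln\lambda-\pi\ln2,$$

so $\delta(\lambda)\,\mathbb E\nu\le I+\ln K$. This proves (b) with $C_K=\ln K/\max_{2\le\lambda\le K}\delta(\lambda)$.

At $\lambda=2$ we have $\pi\le4/9$ and $\delta\ge(\ln2)/9$, so $C_K$ is finite. For large $K$, the choice $\lambda=K/\ln K$ gives $\pi\le K^{-1/2}$ and $\delta=(1-o(1))\ln K$. Since $\delta\le\ln K$ always, $C_K\to1$. $\square$
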